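\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}

\title{A sharp threshold for root-$n$ inference in errors-in-variables\\ with non-stationary mixing errors}
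\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional \emph{errors-in-variables} (EIV) model is studied with a bounded non-degenerate design, a positive definite long-run variance, and mutually independent, possibly non-stationary error sequences of a common variance. The $j$-th sequence has $\alpha$-mixing rate $O(n^{-1-\delta_j})$ and bounded moments of order $4+\omega_j$. The \emph{total least squares} (TLS) estimate is then root-$n$ consistent for all $\delta_j,\omega_j>0$. Nevertheless, confidence intervals of length $O_P(n^{-1/2})$ for all regression parameters exist if and only if $\delta_j\omega_j>4$ for every $j$. The lower bound covers every procedure and every positive confidence level, and it asks only for \emph{pointwise} asymptotic coverage. When the condition fails, no estimate has a limit law at the root-$n$ scale in all models, and no bootstrap of the TLS estimate is consistent in all models. In particular, the constant $2$ in the asymptotic normality theorem of Pe\v{s}ta (2013) has to be replaced by $4$. The negative results also hold for independent errors whose fourth moments are merely bounded.
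\end{abstract}

\noindent\emph{Keywords:} errors-in-variables, total least squares, strong mixing, non-stationarity, confidence sets, lower bounds

\noindent\emph{Classification:} 62F25, 62E20, 62J05, 62F40

\section{Introduction}

Our aim is to determine for which moments and mixing rates of the measurement errors a linear relation admits asymptotically valid inference at the root-$n$ scale, by any method at all.

\subsection{Errors-in-variables model}

One observes the first $n$ rows of
\begin{equation}\label{E}\tag{E}
\mathbf Y=\bZ\bbeta+\bm\varepsilon,\qquad \mathbf X=\bZ+\bm\Theta .
\end{equation}
The parameter $\bbeta\in\mathbb R^p$ and the design $\bZ$ are unknown and non-random. The $i$-th observation and its error are written as the columns $\bD_i:=[\mathbf X_{i,\bullet},Y_i]^\top$ and $\mathbf e_i:=[\bm\Theta_{i,\bullet},\varepsilon_i]^\top$. A \emph{model} $\m$ consists of $\bbeta$, an infinite design, and the law of the infinite sequence $\{\mathbf e_i\}_{i\ge1}$. None of them changes with $n$.

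\subsection{Weak dependence}

The \emph{strong mixing} coefficients of a sequence $\xi_\circ=\{\xi_i\}_{i\ge 1}$ are
\[
\alpha(\xi_\circ,n):=\sup\bigl\{|\prob(A\cap B)-\prob(A)\prob(B)|:\ k\ge1,\ A\in\sigma(\xi_i,\,i\le k),\ B\in\sigma(\xi_i,\,i\ge k+n)\bigr\}.
\]
Three known facts will be used. None requires stationarity.
\begin{itemize}
\item[(F1)] The coefficient of a vector of mutually independent sequences is at most the sum of their coefficients \citep[Theorem~5.2]{Bradley}.
\item[(F2)] For $s>2$ and an absolute constant $C$, we have $|\Cov(\xi_i,\xi_{i+n})|\le C\alpha(\xi_\circ,n)^{1-2/s}\|\xi_i\|_s\|\xi_{i+n}\|_s$ \citep{Dav68}.
\item[(F3)] If the $\xi_i$ are centred and uniformly bounded, $\alpha(\xi_\circ,n)=O(n^{-a})$, and $2<s<2a$, then $|I|^{-1/2}\sum_{i\in I}\xi_i$ is bounded in $L^s$ over all finite intervals $I$ \citep[Theorem~4.1]{ShaoYu}.
\end{itemize}

\subsection{Error structure of the EIV model}

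Every model in this paper satisfies the following standing assumptions. Each $\mathbf e_i$ is absolutely continuous, with zero mean and covariance matrix $\sigma^2\bI$, where $\sigma^2>0$ is unknown. The sequences $e_{\circ,1},\dots,e_{\circ,p+1}$ are mutually independent. The design obeys
\begin{equation}\label{D}\tag{D}
\sup_{i,j}|Z_{i,j}|<\infty,\qquad n^{-1}\bZ^\top\bZ\to\bm\Delta\ \text{ positive definite}.
\end{equation}
Finally, with $\bb:=[\bbeta^\top,-1]^\top$ and the zero mean sums $\bS_n:=\sum_{i\le n}(\bD_i\bD_i^\top\bb-\sigma^2\bb)$, the \emph{long-run variance} exists:
\begin{equation}\label{V}\tag{V}
n^{-1}\Var\bS_n\to\beth\ \text{ positive definite}.
\end{equation}

For $\bm\delta,\bm\omega\in(0,\infty)^{p+1}$, let $\M(\bm\delta,\bm\omega)$ be the class of all such models with
\[
\alpha(e_{\circ,j},n)=O(n^{-1-\delta_j})\quad\text{and}\quad \sup_i\E|e_{i,j}|^{4+\omega_j}<\infty,\qquad j=1,\dots,p+1 .
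\]
Let $\M_4$ be the class of all such models in which all the $e_{i,j}$ are independent and $\sup_{i,j}\E e_{i,j}^4<\infty$.

\subsection{Total least squares estimate}

The TLS estimate $\widehat\bbeta_n$ is the vector for which $[\widehat\bbeta_n^\top,-1]^\top$ is an eigenvector of $\sum_{i\le n}\bD_i\bD_i^\top$ belonging to the smallest eigenvalue \citep{Golub}. We set it to zero if there is no unique such vector. Its large sample theory for independent errors goes back to \citet{Gleser}.

\citet[Theorem~2.3]{Pesta13}, which we quote from the arXiv version, asserts that $\widehat\bbeta_n$ is asymptotically normal throughout $\M(\bm\delta,\bm\omega)$, and even for pairwise independent error sequences, when
\begin{equation}\label{two}
\min_j\delta_j\cdot\min_j\omega_j>2 .
\end{equation}
Theorem~2.4 of that paper treats $\varphi$-mixing errors with moments of order $4+\omega_j$, $\omega_j>0$. Both theorems are intended as a foundation for block bootstrap confidence intervals; see also \citet{Pesta17}. The constant in \eqref{two} reappears in \citet{Pesta19}. Recently, \citet{Qiu} proved asymptotic normality for mixing random fields. For sequences with a polynomial rate and common exponents, their mixing condition reads $\delta\omega>4$.

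\subsection{Known lower bounds}

The trade-off between moments and mixing rates in the central limit theorem is known to be essentially sharp \citep{Dav73,DMR}. Such examples concern partial sums. They leave open whether a robust estimate, a self-normalized statistic, or a conservative interval could still work.

Impossibility theorems for arbitrary procedures include those of \citet{BS} for the mean, \citet{GH} for EIV models, and \citet{Potscher} and \citet{Muller} for long-run variances; see \citet{BM} for a general account. They require validity \emph{uniformly} over a class, or they let the distribution change with $n$. They are therefore compatible with pointwise validity, which is what a bootstrap consistency theorem provides. For instance, the Bahadur--Savage theorem applies to i.i.d.\ samples with finite variance, although the $t$-interval is asymptotically valid for each such distribution.

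We are not aware of an earlier result that excludes pointwise valid root-$n$ intervals in an EIV class which has a root-$n$ consistent estimate. Such a result is given next.

\section{Threshold for root-$n$ inference}

Estimates and confidence sets may use auxiliary randomization, such as bootstrap draws. A \emph{confidence set} $C_n\subseteq\mathbb R$ is any set for which $\mathbf 1\{x\in C_n\}$ is jointly measurable in $x$, the data $\bD_1,\dots,\bD_n$, and the randomization. Its Lebesgue measure is $|C_n|$. The sequence $\{C_n\}$ has \emph{pointwise level} $c\in(0,1]$ for $\beta_j$ on a class $\M$ if
\[
\liminf_{n\to\infty}\prob_\m(\beta_j\in C_n)\ge c\qquad\text{for each fixed }\m\in\M .
\]
We begin with two positive statements, against which the lower bounds are to be measured. The proofs are collected in the Appendix.

\begin{proposition}[Root-$n$ consistency]\label{prop:rate}
Put $\bB:=[\bI,\bbeta]$ and $\bH:=-\bm\Delta^{-1}(\bB\bB^\top)^{-1}\bB$. In every model from $\M_4$ or from any $\M(\bm\delta,\bm\omega)$,
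\[
\sqrt n(\widehat\bbeta_n-\bbeta)=n^{-1/2}\bH\bS_n+o_P(1)=O_P(1).
\]
\end{proposition}

\begin{proposition}[Inference above the threshold]\label{prop:clt}
Let $\delta_j\omega_j>4$ for $j=1,\dots,p+1$. In every model from $\M(\bm\delta,\bm\omega)$, the vector $\sqrt n(\widehat\bbeta_n-\bbeta)$ converges in distribution to $\mathcal N(\mathbf 0,\bH\beth\bH^\top)$. For $c\in(0,1)$ and $j\le p$, the interval
\[
\widehat\beta_{n,j}\pm\tan(\pi c/2)\,\bigl|\widehat\beta_{n,j}-\widehat\beta_{\lfloor n/2\rfloor,j}\bigr|
\]
has length $O_P(n^{-1/2})$ and covers $\beta_j$ with probability tending to $c$.
\end{proposition}

Both propositions are essentially known. The expansion is the one used by \citet{Pesta13}. With common exponents, normality follows from \citet{Herrndorf}, and the coordinatewise condition costs only a truncation argument. The interval is a two-group variant of that of \citet{IM}.

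The lower bounds concern a class $\M$ and an index $j\le p$ such that
\begin{equation}\label{L}\tag{L}
\M=\M(\bm\delta,\bm\omega)\ \text{ with }\ \min\{\delta_j\omega_j,\ \delta_{p+1}\omega_{p+1}\}\le4,\qquad\text{or}\qquad \M=\M_4 .
\end{equation}
The first main result says that valid confidence sets are then of larger order than the error of the TLS estimate.

\begin{theorem}[No root-$n$ confidence sets]\label{thm:length}
Assume \eqref{L}. There is a probability distribution $\Pi$ on $\M$ such that every sequence $\{C_n\}$ of pointwise level $c\in(0,1]$ for $\beta_j$ on $\M$ satisfies
\begin{equation}\label{average}
\liminf_{n\to\infty}\int\prob_\m\bigl(\sqrt n\,|C_n|>M\bigr)\,\Pi(d\m)\ge c\qquad\text{for all }M<\infty .
\end{equation}
Moreover, for every such sequence there is one fixed model $\m\in\M$ in which $\sqrt n(\widehat\bbeta_n-\bbeta)$ converges in distribution to $\mathcal N(\mathbf 0,\bH\beth\bH^\top)$, and yet
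\begin{equation}\label{single}
\limsup_{n\to\infty}\prob_\m\bigl(\sqrt n\,|C_n|>M\bigr)\ge c\qquad\text{for all }M<\infty .
\end{equation}
\end{theorem}

Neither the order nor the constant can be improved. For any $r_n\to\infty$, Proposition~\ref{prop:rate} shows that $\widehat\beta_{n,j}\pm r_n/\sqrt n$ has pointwise level one. Reporting this interval with probability $c$, and the empty set otherwise, gives equality in \eqref{average} and \eqref{single}.

The second main result says that asymptotic normality cannot be recovered by changing the estimate.

\begin{theorem}[No estimate has a limit law]\label{thm:law}
Assume \eqref{L}. For every sequence of estimates $T_n$ of $\beta_j$, there is a model in $\M$ in which $\sqrt n(T_n-\beta_j)$ does not converge in distribution to any probability law on $\mathbb R$.
\end{theorem}

\begin{corollary}[No consistent bootstrap]\label{cor:boot}
Assume \eqref{L}, and let $\sqrt n(T_n-\beta_j)=O_P(1)$ in every model from $\M$, as is true for the TLS estimate. There are no data-based laws $\widehat F_n$ whose Prokhorov distance from the law of $\sqrt n(T_n-\beta_j)$ tends to zero in probability in every model from $\M$.
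\end{corollary}

\begin{corollary}[Exact threshold]\label{cor:iff}
For the class $\M(\bm\delta,\bm\omega)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\delta_j\omega_j>4$ for $j=1,\dots,p+1$.
\item[(b)] $\sqrt n(\widehat\bbeta_n-\bbeta)$ is asymptotically normal in every model.
\item[(c)] For some estimates $\mathbf T_n$, the vector $\sqrt n(\mathbf T_n-\bbeta)$ has a limit law in every model.
\item[(d)] Each $\beta_j$ has confidence sets of a positive pointwise level with $|C_n|=O_P(n^{-1/2})$ in every model.
\end{itemize}
\end{corollary}

\section{Conclusions}

Under the standing assumptions, root-$n$ \emph{estimation} is possible for all positive $\delta_j$ and $\omega_j$. Root-$n$ \emph{inference} on $\bbeta$ is possible exactly when every product $\delta_j\omega_j$ exceeds four. In that region the TLS estimate already provides it, so no other method enlarges the region.

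\subsection{Discussion}

Condition \eqref{two} is not sufficient for asymptotic normality. For example, $\delta_j=1$ and $\omega_j=3$ satisfy it and violate Corollary~\ref{cor:iff}(a). Lemma~\ref{lem:models}(c) gives explicit counterexamples, already for $p=1$. The proof in \citet{Pesta13} applies a central limit theorem to quadratic forms of the errors, which have only $2+\frac12\min_j\omega_j$ moments, and the factor $\frac12$ is missing from \eqref{two}. In another direction the condition can be relaxed: for mutually independent sequences, the mixing rate of each sequence needs to be matched only with its own moments.

Independent sequences have vanishing $\varphi$-mixing coefficients. The results for $\M_4$ therefore show that $\omega_j>0$ cannot be replaced by $\omega_j=0$ in the $\varphi$-mixing theorem of that paper, whichever estimate is used. The lower bounds also carry over to every larger class, in particular to pairwise independent error sequences.

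The mechanism is the following. In our examples the slope is identified only through the equality of the error variances. Rare bursts can carry a part of one variance, of size $z\ell/\sqrt n$, while appearing in the sample with probability of order $z$. Here $z$ is small and $\ell$ is large. To defeat a pointwise valid procedure, one fixed model has to do this at infinitely many sample sizes, so the bursts are eventually seen. We hide them among decoy bursts of all sizes. A further layer of bursts, only finitely many of which ever occur, keeps the variance in \eqref{V} asymptotically linear.

Several ingredients are classical. Moving an expectation by rare values is the idea of \citet{BS}. Our design is a bounded, binary analogue of the Gaussian non-identifiability of \citet{Reiersol}. Averaging over the parameter to rule out superefficiency goes back to \citet{LeCam}. The second moment bound for a signal at a random location is standard in detection theory \citep{IS}. Randomizing infinitely many perturbations is the usual route to lower bounds for a fixed distribution \citep{AGK}.

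Two features of the classes are used in an essential way. First, the errors in our examples are not identically distributed, and no lower bound is claimed for stationary errors. Second, $\beth$ is finite but not bounded over the class. If a bound on $\bH\beth\bH^\top$ were known, Chebyshev's inequality would give conservative root-$n$ intervals.

\appendix
\section{Appendix}

We first construct the models and prove two lemmas. Assume \eqref{L}, and relabel the covariates so that $j=1$. In the mixing case, choose $j^*\in\{1,p+1\}$ with $\delta_{j^*}\omega_{j^*}\le4$ and put $\kappa:=1/(1+\delta_{j^*})$. For $\M_4$, put $j^*:=p+1$ and $\kappa:=0$. Let $r:=4/(1-\kappa)$. In the mixing case, $r=4+4/\delta_{j^*}\ge4+\omega_{j^*}$.

\paragraph{Layers of bursts.}
Split $\mathbb N=\{1,2,\dots\}$ into consecutive \emph{epochs} $I_1,I_2,\dots$ with $|I_k|=4^k$. Then
\begin{equation}\label{epoch}
4^{k-1}\le n\le\tfrac43\,4^k\qquad\text{for }n\in I_k .
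\end{equation}
Let $N\in\{4^k,16^k\}$, and let $\mu$ be a measure on $\mathbb N$ of mass at most $2$. Write $\langle\mu\rangle_s:=\sum_xx^s\mu(x)$. Let $L$ be the largest number among $1,2,4,8,\dots$ that does not exceed $N^{\kappa/(1+\kappa)}$. Since $\kappa<1$, the number $L$ divides $4^k$, $L/N\le2^{-k}$, and $L=o(4^k)$ as $k\to\infty$.

An \emph{$(N,\mu)$-layer} on $I_k$ is a random sequence $\{U_i\}_{i\in I_k}$ that is constant on consecutive blocks of length $L$. The blocks are independent. On each of them the common value is $x\sqrt N/L$ with probability $\mu(x)L/N$, for $x\in\mathbb N$, and zero otherwise. Direct calculation gives
\begin{gather}
\E U_i=\frac{\langle\mu\rangle_1}{\sqrt N},\qquad
\Var\Bigl(\sum_{i\in\text{block}}U_i\Bigr)=L\Bigl(\langle\mu\rangle_2-\langle\mu\rangle_1^2\frac LN\Bigr),\label{layer1}\\
\E U_i^{r/2}=\langle\mu\rangle_{r/2}\,N^{r/4-1}L^{1-r/2}\le2^{r/2}\langle\mu\rangle_{r/2},\label{layer2}\\
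\prob(U_i\ne0)\le 2L/N\le2L^{-1/\kappa}\quad\text{if }\kappa>0.\label{layer3}
\end{gather}
In \eqref{layer2} we used $2L>N^{\kappa/(1+\kappa)}$ and $(r/4-1)/(r/2-1)=\kappa/(1+\kappa)$.

\paragraph{The noise.}
Fix a non-increasing sequence $\psi_k\in(0,1]$ with limit $\psi_\infty$. It is the intensity of the decoys. The remaining parameters are
\begin{itemize}
\item a variance $\theta\in[2,3]$ and a burst size $\ell\in\mathbb N$;
\item a starting epoch $k_*\in\mathbb N\cup\{\infty\}$ with $2^{k_*}\ge2\ell+2$;
\item numbers $q_k\in[0,1]$, with $q_k=0$ for $k<k_*$.
\end{itemize}
On $I_k$, let $U'$ be a $(4^k,\mu_k')$-layer and $U''$ a $(16^k,\mu_k'')$-layer, where
\[
\mu_k'(x):=\psi_k2^{-x}+q_k\mathbf 1\{x=\ell\},\qquad
\mu_k''(x):=(1-q_k)\mathbf 1\{x=\ell,\ k\ge k_*\}.
\]
All the layers are independent. From now on $U_i:=U_i'+U_i''$. For $i\in I_k$,
\begin{equation}\label{hk}
h_k:=\E U_i=2^{1-k}\psi_k+2^{-k}\ell q_k+4^{-k}\ell(1-q_k)\mathbf 1\{k\ge k_*\}\le1,
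\end{equation}
and $h_k\to0$. Take $\gamma_i\sim\mathcal N(0,\theta-h_k)$ for $i\in I_k$ and symmetric random signs $\tau_i$, independent of each other and of the layers. Put
\[
\xi_i:=\gamma_i+\tau_i\sqrt{U_i}.
\]
Thus $\E\xi_i=0$ and $\Var\xi_i=\theta$ for every $i$.

\paragraph{The EIV models.}
Define $u,v>0$ by $uv=1/4$ and $v^2-u^2=\theta-5/2$. Then $u^2,v^2\le(1+\sqrt2)/4<1$. Put $a_{j^*}:=v$ and $a_j:=u$ for $j\ne j^*$. Let $W_1,W_2,\dots\in\{-1,1\}^p$ be a non-random sequence in which every value has limiting frequency $2^{-p}$, and put $W_{i,p+1}:=W_{i,1}$.

Let $A_{i,j}$ be random signs with $\E A_{i,j}=a_jW_{i,j}$, and let $\zeta_{i,j}\sim\mathcal N(0,5/2)$. These variables are independent of each other and of the noise above. The observations are
\[
D_{i,j^*}:=A_{i,j^*}+\xi_i,\qquad D_{i,j}:=A_{i,j}+\zeta_{i,j}\quad(j\neq j^*).
\]
They follow \eqref{E} with $Z_{i,j}=a_jW_{i,j}$ and $\bbeta=[a_{p+1}/a_1,0,\dots,0]^\top$. Moreover,
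\begin{equation}\label{g}
\theta=g(\beta_1):=\tfrac52\pm\tfrac14(\beta_1-1/\beta_1),
\end{equation}
with the plus sign if $j^*=p+1$ and the minus sign if $j^*=1$. The map $g$ is a bijection of $[\sqrt2-1,\sqrt2+1]$ onto $[2,3]$, and $|g'|<2$ there. The models with $k_*=\infty$ are called \emph{reference models}. They do not depend on $\ell$.

\begin{lemma}[Properties of the models]\label{lem:models}
\leavevmode
\begin{itemize}
\item[(a)] Every model just constructed belongs to $\M$.
\item[(b)] In a reference model with $\psi_\infty=0$, the vector $\sqrt n(\widehat\bbeta_n-\bbeta)$ converges in distribution to $\mathcal N(\mathbf 0,\bH\beth\bH^\top)$.
\item[(c)] In a reference model with $\psi_k\equiv1$, it does not converge to any normal law.
\end{itemize}
\end{lemma}

\begin{proof}
Assumption \eqref{D} holds with $\bm\Delta=\operatorname{diag}(a_1^2,\dots,a_p^2)$. The error sequences are centred and mutually independent. Their common variance is $1-u^2+5/2=1-v^2+\theta$. Each $\mathbf e_i$ has an independent non-degenerate Gaussian summand, so it is absolutely continuous. For $j\ne j^*$, the $e_{i,j}$ are independent and have bounded moments of all orders. By \eqref{layer2}, $\sup_i\E|e_{i,j^*}|^r<\infty$.

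If $\kappa=0$, then $L=1$ and all the errors are independent. Let $\kappa>0$, and consider the parts of $e_{\circ,j^*}$ up to time $m$ and from time $m+n$ on. They are conditionally independent given the values $V$ of the blocks that contain both $m$ and $m+n$. There are at most two such blocks, and each is longer than $n$. Hence $\prob(V\ne0)\le4n^{-1/\kappa}$ by \eqref{layer3}. For events $E_1,E_2$ determined by the two parts, put $f_l(V):=\prob(E_l\mid V)$. Then $\Var f_l(V)\le\E(f_l(V)-f_l(0))^2\le\prob(V\ne0)$, so
\[
|\prob(E_1\cap E_2)-\prob(E_1)\prob(E_2)|=|\Cov(f_1(V),f_2(V))|\le4n^{-1-\delta_{j^*}} .
\]

To check \eqref{V}, let $\bff$ be the $j^*$-th unit vector and write $\bD_i=\widetilde\bD_i+\tau_i\sqrt{U_i}\,\bff$. Then
\begin{equation}\label{three}
\sum_{i\le n}\bD_i\bD_i^\top\bb=\sum_{i\le n}\widetilde\bD_i\widetilde\bD_i^\top\bb
+\sum_{i\le n}\tau_i\sqrt{U_i}\,\bigl(\bff\,\widetilde\bD_i^\top\bb+b_{j^*}\widetilde\bD_i\bigr)
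+b_{j^*}\bff\sum_{i\le n}U_i .
\end{equation}
The three sums are uncorrelated, because $\widetilde\bD$, $\tau$ and $U$ are independent and $\E\tau_i=0$.

The first sum has independent terms with bounded moments of all orders. For $i\in I_k$, the covariance matrix $\bm\Sigma(W_i,h_k)$ of its $i$-th term is continuous in $h_k$. For $\mathbf t\ne\mathbf 0$, the variable $(\mathbf t^\top\widetilde\bD_i)(\bb^\top\widetilde\bD_i)$ is a non-constant polynomial of a vector with a positive density. This is also true when $h_k$ is replaced by zero, so $\bm\Sigma(w,0)$ is positive definite. The covariance matrix of the first sum, divided by $n$, therefore tends to the positive definite matrix $\beth_0:=2^{-p}\sum_w\bm\Sigma(w,0)$.

The second sum has uncorrelated terms, and its covariance matrix is $O(\sum_{i\le n}\E U_i)=o(n)$.

For the third sum, note that $\langle\mu_k'\rangle_2+\langle\mu_k''\rangle_2=6\psi_k+\ell^2\mathbf 1\{k\ge k_*\}$, whatever $q_k$ is. Apply \eqref{layer1} to the complete blocks. In each of the two layers, the last incomplete block has length and variance $O(L)=o(n)$. Consequently \eqref{V} holds with
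\[
\beth=\beth_0+\bigl(6\psi_\infty+\ell^2\mathbf 1\{k_*<\infty\}\bigr)\,b_{j^*}^2\,\bff\bff^\top .
\]
This proves (a).

In case (b), the last two sums in \eqref{three} are $o_P(\sqrt n)$ after centring. Lyapunov's theorem applies to the first sum. Proposition~\ref{prop:rate}, whose proof below does not use this lemma, gives the claim.

In case (c), the cumulant of order $s$ of $\sum_{i\in I_k}U_i$ is $2^{ks}(\sum_xx^s2^{-x}+o(1))$. Along $n=\max I_k$, the cumulants of orders $2,3,4$ of $n^{-1/2}\sum_{i\le n}(U_i-\E U_i)$ thus have finite positive limits. Every subsequential limit of this variable therefore has a positive third cumulant. The variable is independent of the asymptotically normal first sum. By Proposition~\ref{prop:rate}, it enters $\sqrt n(\widehat\beta_{n,1}-\beta_1)$ with the coefficient $\pm\beta_1/\{a_1^2(1+\beta_1^2)\}\ne0$. The resulting limit has a non-zero third cumulant.
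\end{proof}

\paragraph{Two priors.}
The prior $\Pi_0$ selects a reference model. It takes $\theta$ uniform on $[2,3]$ and, independently, $W_1,W_2,\dots$ i.i.d.\ uniform on $\{-1,1\}^p$. The frequency condition holds almost surely.

The second prior depends on $\eta\in(0,1)$, on $\ell\in\mathbb N$, and on epochs $k_1<k_2<\dots$ such that
\begin{equation}\label{sparse}
k_{\nu+1}-k_\nu\to\infty\qquad\text{and}\qquad\psi_{k_\nu}\log\nu\to\infty,\qquad\nu\to\infty .
\end{equation}
Choose $\rho\in\mathbb N$ with $\ell2^{-\rho}\le\eta/2$, and call $J_\nu:=\{k_\nu-\rho,\dots,k_\nu\}$ the $\nu$-th \emph{window}. The $t$-th \emph{stage} is the index set $\mathcal S_t:=\{2^t,\dots,2^{t+1}-1\}$. Let $t_0$ be a large integer and $k_*:=k_{2^{t_0}}-\rho$. We require that $2^{k_*}\ge2\ell+2$ and that the windows with $\nu\ge2^{t_0}$ be disjoint.

The prior $\Pi_1$ draws $\theta$ and $W$ as $\Pi_0$ does. For each $t\ge t_0$, it also draws $\nu_t$ uniformly from $\mathcal S_t$ and $z_t$ uniformly from $[0,\eta]$, all independently. It then sets
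\[
q_k:=z_t\,2^{k-k_{\nu_t}}\quad\text{for }k\in J_{\nu_t},\ t\ge t_0,\qquad q_k:=0\quad\text{for all other }k .
\]
Let $\prob_0$ and $\prob_1$ be the joint laws of the parameters and the data under the two priors. Distances between laws are total variation distances, that is, suprema over events.

\begin{lemma}[Hidden shifts]\label{lem:hide}
If $t_0$ is large enough, the following statements hold.
\begin{itemize}
\item[(a)] The laws of $(\theta,\bD_1,\bD_2,\dots)$ under $\prob_1$ and $\prob_0$ are at distance at most $\eta$.
\item[(b)] Let $t\ge t_0$, $\nu\in\mathcal S_t$, $z\in[0,\eta]$ and $n\in I_{k_\nu}$. The law of $(\theta-\ell z2^{-k_\nu},\bD_1,\dots,\bD_n)$ under $\prob_1(\,\cdot\mid\nu_t=\nu,z_t=z)$ is at distance at most $4\eta$ from the law of $(\theta,\bD_1,\dots,\bD_n)$ under $\prob_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrate out $W$. The vectors $A_{i,\bullet}$ become i.i.d. The coordinates $A_{i,2},\dots,A_{i,p}$ are independent symmetric signs, independent of the pair $(A_{i,1},A_{i,p+1})$. This pair has zero means and $\E A_{i,1}A_{i,p+1}=uv=1/4$, which determines its law. Hence the law of $(A,\zeta,\tau)$ involves no parameter.

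The data up to epoch $k$ are therefore obtained by one fixed randomization from $\Xi_1,\dots,\Xi_k$, where $\Xi_k:=(\gamma_i,U_i',U_i'')_{i\in I_k}$. It suffices to prove the lemma with the $\Xi_k$ in place of the data. Given the parameters, the $\Xi_k$ are independent.

We use two Gaussian bounds. Let $P=\bigotimes_i\mathcal N(0,x_i)$ and $Q=\bigotimes_i\mathcal N(0,y_i)$ be finite products with $x_i,y_i\ge1$ and $|x_i-y_i|\le1/2$. Then
\begin{equation}\label{gauss}
d_{TV}(P,Q)\le\Bigl(\sum_i(x_i-y_i)^2\Bigr)^{1/2},\qquad
\int\Bigl(\frac{dP}{dQ}\Bigr)^2dQ\le\exp\Bigl(\sum_i(x_i-y_i)^2\Bigr).
\end{equation}
The first follows from Pinsker's inequality, since the $i$-th Kullback--Leibler divergence is at most $(x_i-y_i)^2/(2x_iy_i)$. The integral in the second equals $\prod_i\{1-(x_i/y_i-1)^2\}^{-1/2}$, and $(1-w)^{-1/2}\le e^w$ for $0\le w\le1/4$.

\emph{Step 1: deleting the second layer.} Replace $U''$ by zero, and drop the last term of \eqref{hk} from the variances of the $\gamma_i$. For $k\ge k_*$, the layer $U''$ is non-zero somewhere on $I_k$ with probability at most $4^{-k}$. Each of the $4^k$ Gaussian variances changes by at most $\ell4^{-k}$. For all values of the parameters, the law of $\{\Xi_k\}$ thus moves by at most
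\begin{equation}\label{err1}
\sum_{k\ge k_*}\bigl(4^{-k}+\ell2^{-k}\bigr).
\end{equation}
The remaining steps concern the modified laws. An epoch with $q_k=0$ now has exactly its reference law.

\emph{Step 2: a stage is almost invisible.} Fix $\theta$. Suppose that window $J_\nu$ is selected with amplitude $z$. Let $\Lambda_{\nu,z}$ be the density of the law of $\{\Xi_k\}_{k\in J_\nu}$ with respect to its reference law. By \eqref{hk}, every Gaussian variance in the window is lowered by the same amount
\[
d:=\ell z2^{-k_\nu}\le1/2 .
\]
By \eqref{epoch} and \eqref{gauss}, the Gaussian factor of $\Lambda_{\nu,z}$ has second moment at most $e^{2\ell^2}$ under the reference law.

For $k\in J_\nu$, the first layer has $1/w$ blocks, where $w:=L/4^k\le1/2$. In each block, mass $q_kw$ is moved from the value zero to the value with $x=\ell$. These values have reference probabilities $1-\psi_kw$ and $\psi_k2^{-\ell}w$. The likelihood ratio of one block thus has second moment
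\[
1+(q_kw)^2\Bigl(\frac{2^\ell}{\psi_kw}+\frac1{1-\psi_kw}\Bigr)\le1+\frac{q_k^2w(2^\ell+1)}{\psi_{k_\nu}} .
\]
Since $\sum_{k\in J_\nu}q_k^2\le2$, assumption \eqref{sparse} gives
\[
\E\Lambda_{\nu,z}^2\le\exp\bigl\{2\ell^2+2(2^\ell+1)/\psi_{k_\nu}\bigr\}=\nu^{o(1)},
\]
uniformly in $\theta$ and $z$. By Jensen's inequality, the same bound holds for $\Lambda_\nu:=\eta^{-1}\int_0^\eta\Lambda_{\nu,z}\,dz$.

After averaging over $(\nu_t,z_t)$, the epochs in the windows of stage $t$ have likelihood ratio $2^{-t}\sum_{\nu\in\mathcal S_t}\Lambda_\nu$. Under the reference law, the $\Lambda_\nu$ are independent and have mean one. This ratio therefore has variance at most $2^{-t+o(t)}$. By the Cauchy--Schwarz inequality, the stage is at distance at most $2^{-t/2+o(t)}$ from its reference law.

Given $\theta$, different stages are independent. Replacing any collection of stages by their reference laws thus costs at most
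\begin{equation}\label{err2}
\sum_{t\ge t_0}2^{-t/2+o(t)} .
\end{equation}
The terms of this series do not depend on $t_0$. Choose $t_0$ so large that \eqref{err1} and \eqref{err2} add up to at most $\eta$. This proves (a).

\emph{Step 3: the selected window imitates a shift.} Condition on $\nu_t=\nu$ and $z_t=z$, and consider $\Xi_1,\dots,\Xi_{k_\nu}$. Later stages do not affect them. Put $\theta':=\theta-d$, and first fix $\theta$ with $\theta'\ge2$.

By Steps 1 and 2, at a total cost of $\eta$, we may delete the second layer and give all the epochs before $J_\nu$ their reference laws with parameter $\theta$. Compare the resulting law with the reference law with parameter $\theta'$.
\begin{itemize}
\item Inside the window, the Gaussian variances agree exactly.
\item Inside the window, the first layers are at distance at most $\sum_{k\in J_\nu}q_k\le2\eta$.
\item Before the window, the layers agree. There are at most $4^{k_\nu-\rho}$ Gaussian variables, and their variances differ by $d$. By \eqref{gauss}, they contribute at most $\ell2^{-\rho}\le\eta/2$.
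\end{itemize}
Finally, $\theta'$ is uniform on $[2-d,3-d]$. Its density agrees on $[2,3-d]$ with the uniform density on $[2,3]$, and the remaining mass is $d\le\ell2^{-\rho}\le\eta/2$. The four contributions add up to at most $4\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\bG_n:=n^{-1}\sum_{i\le n}\bD_i\bD_i^\top$. The variances of its entries tend to zero. In $\M_4$ this follows from independence. In $\M(\bm\delta,\bm\omega)$ it follows from (F1) and (F2), because the summands are bounded in $L^s$ for some $s>2$. Hence $\bG_n\to\bB^\top\bm\Delta\bB+\sigma^2\bI$ in probability.

The smallest eigenvalue of the limit is $\sigma^2$. It is simple, with eigenvector $\bb$. So the smallest eigenvalue $\lambda_n$ of $\bG_n$ tends to $\sigma^2$ in probability, and with probability tending to one,
\[
(\bG_n-\lambda_n\bI)\bigl(\bb+[\bI,\mathbf 0]^\top(\widehat\bbeta_n-\bbeta)\bigr)=\mathbf 0 .
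\]
Multiplying by $\bB$ and using $\bB\bb=\mathbf 0$, we get
\[
\bB(\bG_n-\lambda_n\bI)[\bI,\mathbf 0]^\top(\widehat\bbeta_n-\bbeta)=-n^{-1}\bB\bS_n .
\]
The matrix on the left tends in probability to the invertible matrix $\bB\bB^\top\bm\Delta$. By \eqref{V}, $\bS_n=O_P(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
For a finite interval $I$, put $\bS_I:=\sum_{i\in I}(\bD_i\bD_i^\top\bb-\sigma^2\bb)$. We first show that
\begin{equation}\label{UI}
\text{the family }\bigl\{\|\bS_I\|^2/|I|\bigr\}_I\text{ is uniformly integrable}.
\end{equation}
The $i$-th summand is a linear combination, with bounded non-random coefficients, of the variables $e_{i,j}$, $e_{i,j}^2-\sigma^2$ and $e_{i,j}e_{i,l}$, where $j\ne l$.

Let $x_i$ be $e_{i,j}$ or $e_{i,j}^2-\sigma^2$. This sequence is bounded in $L^{2+\omega_j/2}$. Since $\delta_j\omega_j>4$, there is $s\in(2,2+\omega_j/2)$ with $(1+\delta_j)(1-2/s)>1$. Write $x_i=x_i'+x_i''$, where $x_i'$ is the centred version of $x_i\mathbf 1\{|x_i|\le T\}$. As $T\to\infty$, we have $\sup_i\|x_i''\|_s\to0$. Then (F2) gives
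\begin{equation}\label{tail}
\sup_i\sum_{m}|\Cov(x_i'',x_m'')|\to0 .
\end{equation}
For the products, write $e_{i,j}e_{i,l}=e_{i,j}'e_{i,l}'+e_{i,j}''e_{i,l}+e_{i,j}'e_{i,l}''$. By independence, the autocovariances of each of the last two sequences factorize. One factor obeys \eqref{tail}, and the other is bounded by $\sigma^2$.

Thus $\bS_I/\sqrt{|I|}$ is approximated in $L^2$, uniformly in $I$, by normalized sums of bounded centred functions of the $\mathbf e_i$. For fixed $T$, these sums are bounded in $L^{s'}$ for some $s'>2$, by (F1) and (F3). This proves \eqref{UI}.

Split each half of $\{1,\dots,n\}$ into $K$ nearly equal intervals. By \eqref{UI}, deleting $\lfloor\sqrt n\rfloor$ terms at the end of each interval changes the sums $n^{-1/2}\bS_I$ by $o_P(1)$. By strong mixing, these $2K$ sums are therefore asymptotically independent. Every subsequence has a further subsequence along which, for all $K$, they converge jointly to independent centred vectors $\mathbf V_{K,1},\dots,\mathbf V_{K,2K}$. The family $\{K\|\mathbf V_{K,m}\|^2\}$ is uniformly integrable, so Lindeberg's condition holds as $K\to\infty$.

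It follows that the limits of the two normalized half sums are independent centred normal vectors. By \eqref{UI} and \eqref{V}, the first has covariance matrix $\beth/2$, and their sum has covariance matrix $\beth$. So the second has covariance matrix $\beth/2$ too, and the limit does not depend on the subsequence.

By Proposition~\ref{prop:rate}, $\sqrt n(\widehat\bbeta_n-\bbeta)$ and $\sqrt n(\widehat\bbeta_{\lfloor n/2\rfloor}-\widehat\bbeta_n)$ converge jointly to two independent $\mathcal N(\mathbf 0,\bH\beth\bH^\top)$ vectors. They are non-degenerate, because $\bH$ has rank $p$. The ratio of their $j$-th coordinates is standard Cauchy, which gives the stated coverage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Take any epochs satisfying \eqref{sparse} and any sample sizes $n(\nu)\in I_{k_\nu}$. For arbitrary confidence sets $C_n$, put $C_n':=g(C_n\cap[\sqrt2-1,\sqrt2+1])$. By \eqref{g}, we have $|C_n'|\le2|C_n|$, and $\beta_1\in C_n$ if and only if $\theta\in C_n'$. For $n=n(\nu)$ and $\nu\in\mathcal S_t$, Lemma~\ref{lem:hide}(b) gives
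\[
\prob_1(\beta_1\in C_n\mid\nu_t=\nu,z_t=z)\le4\eta+\prob_0\bigl(\theta+\ell z2^{-k_\nu}\in C_n'\bigr).
\]
By \eqref{epoch},
\[
\frac1\eta\int_0^\eta\mathbf 1\bigl\{\theta+\ell z2^{-k_\nu}\in C_n'\bigr\}\,dz\le\min\Bigl\{1,\frac{2^{k_\nu}|C_n'|}{\eta\ell}\Bigr\}\le\min\Bigl\{1,\frac{4\sqrt n\,|C_n|}{\eta\ell}\Bigr\}.
\]
Averaging over $z_t$ and $\nu_t$ yields, for all $M$ and all $t\ge t_0$,
\begin{equation}\label{key}
\prob_1\bigl(\beta_1\in C_{n(\nu_t)}\bigr)\le4\eta+\frac{4M}{\eta\ell}+\max_{\nu\in\mathcal S_t}\prob_0\bigl(\sqrt{n(\nu)}\,|C_{n(\nu)}|>M\bigr).
\end{equation}

Now let $\{C_n\}$ have pointwise level $c$. Once all the draws of $\Pi_1$ are fixed, we have one model from $\M$, by Lemma~\ref{lem:models}(a), and one non-random sequence $n(\nu_t)\to\infty$. By Fatou's lemma, the lower limit of the left side of \eqref{key} as $t\to\infty$ is at least $c$. The law $\prob_0$ depends on neither $\ell$ nor $\eta$. Letting $t\to\infty$, then $\ell\to\infty$, and then $\eta\to0$, we obtain
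\begin{equation}\label{subseq}
\limsup_{\nu\to\infty}\prob_0\bigl(\sqrt{n(\nu)}\,|C_{n(\nu)}|>M\bigr)\ge c .
\end{equation}

For \eqref{average}, take $\psi_k\equiv1$ and $\Pi:=\Pi_0$. Every infinite set of sample sizes contains a sequence $n(\nu)$ whose epochs satisfy \eqref{sparse}. So \eqref{subseq} implies \eqref{average}.

For \eqref{single}, take $\psi_k:=(1+\log k)^{-1/2}$ and $k_\nu:=\nu^2$, which satisfy \eqref{sparse}. Put $f_M(\m):=\limsup_n\prob_\m(\sqrt n|C_n|>M)$. By \eqref{subseq} and the reverse Fatou lemma, $\int f_M\,d\Pi_0\ge c$. As $f_M$ decreases in $M$, also $\int\inf_Mf_M\,d\Pi_0\ge c$. Hence $\inf_Mf_M(\m)\ge c$ for some reference model $\m$. Lemma~\ref{lem:models}(b) applies to this model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Suppose that $R_n:=\sqrt n(T_n-\beta_1)$ has a limit law $F_\m$ in every model. Take $\psi_k\equiv1$, $k_\nu:=\nu^2$, any $n(\nu)\in I_{k_\nu}$, and $\eta:=0.1$. By dominated convergence, the law of $R_n$ under $\prob_l$ tends weakly to $F_l:=\int F_\m\,\Pi_l(d\m)$, for $l=0,1$.

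Choose $M$ with $F_0((-M,M))\ge0.9$. This choice does not depend on $\ell$. Total variation distance is lower semicontinuous under weak convergence, so Lemma~\ref{lem:hide}(a) gives $F_1((-M,M))\ge0.8$.

Given the draws of $\Pi_1$, the sequence $n(\nu_t)$ is non-random. Hence the law of $R_{n(\nu_t)}$ under $\prob_1$ also tends to $F_1$. Apply \eqref{key} to the open intervals $C_n:=(T_n-M/\sqrt n,\,T_n+M/\sqrt n)$, with $2M$ in place of $M$. The last term of \eqref{key} vanishes, and the portmanteau theorem gives
\[
F_1((-M,M))\le\liminf_{t\to\infty}\prob_1\bigl(|R_{n(\nu_t)}|<M\bigr)\le0.4+80M/\ell .
\]
For $\ell>200M$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
Suppose that such laws $\widehat F_n$ exist. Let $\widehat x_n$ be the least $x\ge0$ with $\widehat F_n([-x,x])\ge3/4$. Fix a model, and let $F_n$ be the law of $\sqrt n(T_n-\beta_j)$. Let $x_n$ be the least $x\ge0$ with $F_n([-x,x])\ge5/8$. By tightness, there is $M$ with $F_n([-M,M])\ge7/8$ for all $n$.

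Whenever the Prokhorov distance is below $1/8$, we have $x_n\le\widehat x_n+1\le M+2$. The intervals $T_n\pm(\widehat x_n+1)/\sqrt n$ thus have pointwise level $5/8$ and length $O_P(n^{-1/2})$ in every model. This contradicts \eqref{single}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Proposition~\ref{prop:clt}, (a) implies (b) and (d). Clearly (b) implies (c). If (a) fails, then \eqref{L} holds for some $j\le p$. Theorem~\ref{thm:law} then excludes (c), and Theorem~\ref{thm:length} excludes (d).
\end{proof}

\end{document}
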